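# Online PCA with a Number of Random Bits that is Logarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online Principal Component Analysis needs randomization to achieve sublinear regret. We determine how much. For compressing $n$-dimensional instances into $k$ dimensions, we construct families of deterministic online algorithms, of any finite size $m$, such that on every sequence of $T$ instances all but $\max\{k,n-k\}$ members have regret $O(\sqrt{T(k+\log m)})$. The number of exceptions is exactly optimal. Consequently $\log_2(n/\delta)+O(1)$ random bits, drawn once, give the same regret bound at confidence $1-\delta$ as independent sampling in every trial, however long the sequence is. We also determine, up to an additive constant, how many bits a given regret requires on a finite horizon.

The phenomenon is absent from the expert setting. In any finite family of algorithms that choose subsets of experts, half of the members can be forced to have linear regret on the same sequence.

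**Keywords:** principal component analysis, online learning, derandomization, capped probability simplex, expert setting

## 1. Introduction

In each trial of online Principal Component Analysis (PCA), the algorithm chooses a rank $k$ projection matrix $P$, receives an instance $x\in\mathbb R^n$, and pays the compression loss $\|x-Px\|_2^2$. Its regret is its total loss minus that of the best fixed subspace. Every deterministic algorithm has linear regret, because the instance can be chosen orthogonal to its subspace. Warmuth and Kuzmin (2008) therefore maintain a mixture of subspaces and sample from it in every trial. Nie et al. (2013) showed that this achieves regret $O(\sqrt{kT})$ in $T$ trials, which is optimal for $k\le n/2$.

We ask how much of this randomness is needed. An algorithm that uses $b$ random bits is a family of $2^b$ deterministic algorithms, one for each *seed*. The data sequence may depend on the whole family, but not on which seed is drawn. It can certainly ruin one seed. How many seeds can a single sequence ruin?

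The answer is exactly
$$D=\max\{k,\,n-k\}.$$
Any $D$ deterministic algorithms can be forced to have linear regret simultaneously. On the other hand, for every $m>D$ we construct $m$ seeds such that on every sequence, all but $D$ of them satisfy
$$\text{regret of the seed}\;\le\;\sqrt{kT}+\sqrt{\tfrac T2\log\tfrac m{D+1}}.$$
The number of exceptions depends on neither $T$ nor $m$. There is even an infinite list of deterministic algorithms of which at most $D$ fail on any given sequence.

Thus $\lceil D/\delta\rceil$ equally likely seeds suffice for failure probability $\delta$, and on long sequences no smaller number does. For expected regret the corresponding number is $D+1$. In the plane, one coin flip is enough for the entire run.

Warmuth and Kuzmin obtain their algorithm by lifting an algorithm for subsets of experts to the matrix setting, and the regret bound survives unchanged (the "free matrix lunch"). When the resource is randomness, the matrix setting is strictly cheaper. We show that half of any finite family of subset algorithms can be forced to have linear regret on one sequence.

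The difference lies in the mixture decomposition. The matrix $\operatorname{diag}(\lambda,1-\lambda)$ is a mixture of the two coordinate axes only with coefficients $\lambda$ and $1-\lambda$. But for every $\lambda\in[0,1]$ it is also the *uniform* mixture of the two lines through $(\sqrt\lambda,\pm\sqrt{1-\lambda})$. In general we may prescribe the coefficients first and choose the subspaces afterwards, as long as the coefficients are capped at $\frac1{D+1}$. This gives the capping trick a second use. We run Capped Hedge over the seeds, giving more weight to those that have lost more, and use its weights as the coefficients of the decomposition.

As far as we know, the number of random bits needed for online PCA has not been studied. Algorithms designed for speed use random matrices or vectors with continuous distributions (Kotłowski and Warmuth, 2015; Allen-Zhu and Li, 2017; Carmon et al., 2019). Rounding the sampling probabilities and reusing one random number gives a bound in expectation with a seed whose length grows like $\log T$. In competitive analysis, algorithms whose seed length is independent of $T$ are called *barely random* (Reingold et al., 1994). The closest result is due to Cosson and Massoulié (2024): for metrical task systems on $n$ points, $n^2/\varepsilon$ seeds preserve the competitive ratio up to a factor $1+\varepsilon$. That guarantee concerns the average over the seeds, and a factor $1+\varepsilon$ would allow linear regret here.

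Several of our tools are borrowed. Capped weights are used to control all but a few examples in smooth boosting (Servedio, 2003). Choosing an action that neutralizes the current weight vector is the idea of Blackwell (1956). Derandomization by an exponential potential goes back at least to Raghavan (1988).

Section 2 gives the setup. Section 3 analyzes the weights on the seeds, and Section 4 supplies the decompositions. These are combined into the algorithm in Section 5. Section 6 contains the lower bounds for PCA and for experts, and Section 7 lists open problems.

## 2. Setup of Online PCA with a Fixed Set of Seeds

Fix $1\le k<n$. The instances $x^1,\dots,x^T\in\mathbb R^n$ have 2-norm at most one, and $\log$ is the natural logarithm. Let $\mathcal P$ be the set of rank $k$ projection matrices. Its convex hull is
$$\mathcal F=\{M:\ 0\preceq M\preceq I,\ \operatorname{tr}(M)=k\}.$$
The capped density matrices of Warmuth and Kuzmin (2008) are the matrices $(I-M)/(n-k)$ with $M\in\mathcal F$. The loss
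$$\ell(M,x)=x^\top(I-M)x\in[0,1]$$
is affine in $M$ and equals the compression loss when $M\in\mathcal P$. The loss of batch PCA is
$$L^*=\min_{P\in\mathcal P}\sum_t\ell(P,x^t)=\min_{M\in\mathcal F}\sum_t\ell(M,x^t).$$

A *base algorithm* chooses $M^t\in\mathcal F$ deterministically from $x^1,\dots,x^{t-1}$. Its loss $\bar L=\sum_t\ell(M^t,x^t)$ is the expected loss of sampling a projection with mean $M^t$ in each trial. We use three known bounds.

- Projected gradient descent tuned to $T$ has $\bar L-L^*\le\sqrt{kT}$ (Nie et al., 2013).
- With step sizes $\sqrt{k/t}$ it has $\bar L-L^*\le2\sqrt{kT}$ for all $T$. This is the bound of Zinkevich (2003) for squared diameter at most $2k$ and gradients of norm at most one.
- The algorithm of Warmuth and Kuzmin (2008), tuned to a bound $L\ge L^*$, has $\bar L-L^*\le\sqrt{2kL}+k$ (see also Nie et al., 2013).

A *family* has one deterministic online algorithm for each seed $j$ in a finite or countable set $J$. At trial $t$, seed $j$ chooses $P^t_j\in\mathcal P$ and incurs loss $\ell^t_j=\ell(P^t_j,x^t)$. Its loss after $t$ trials is $L^t_j$, and its regret is $R_j=L^T_j-L^*$. For a finite family, $R_{(s)}$ denotes the $s$th largest regret. A bound on $R_{(s)}$ is thus a bound for all but $s-1$ seeds.

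The sequence is always fixed before the seed is drawn. This assumption cannot be dropped. An adversary who watches the algorithm can guess its next subspace by a plurality vote of the seeds consistent with the past. With $m$ seeds it guesses wrongly at most $\log_2m$ times. By playing unit vectors orthogonal to its guesses inside a fixed $(k+1)$-dimensional space, it forces regret at least $\frac k{k+1}T-\log_2m$.

## 3. Balancing the Seeds with the Capped Hedge Algorithm

For an integer $1\le s\le|J|$, let $B_s$ be the capped simplex of probability vectors on $J$ whose components are at most $1/s$. Fix a probability vector $\pi$ on $J$ with positive components and learning rates $\eta_1\ge\eta_2\ge\dots>0$. The weights of the seeds at trial $t$ are
$$p^t_j=\min\Big\{\frac1s,\ c_t\,\pi_j\exp(\eta_tL^{t-1}_j)\Big\},\tag{1}$$
where $c_t>0$ is chosen so that they sum to one. Such a value exists by continuity.

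This is update (9) of Warmuth and Kuzmin (2008) with the sign of the losses reversed. The analysis is standard, and we include it to cover countably many seeds and varying rates. Write $d(u,w)=\sum_ju_j\log(u_j/w_j)$ for the relative entropy and
$$\psi_\eta(a)=\eta^{-1}\log\big(1+(e^\eta-1)a\big).$$
For $a\in[0,1]$, Hoeffding's lemma and $\log(1+z)\le z$ give
$$\psi_\eta(a)\le a+\frac\eta8\qquad\text{and}\qquad\psi_\eta(a)\le\frac{e^\eta-1}\eta\,a.\tag{2}$$

**Lemma 1** *For any loss vectors $\ell^1,\dots,\ell^T\in[0,1]^J$ and any finite set $A\subseteq J$ with $|A|\ge s$, the weights (1) satisfy*
$$\frac1{|A|}\sum_{j\in A}L^T_j\;\le\;\sum_{t=1}^T\psi_{\eta_t}(p^t\cdot\ell^t)+\frac1{\eta_T|A|}\sum_{j\in A}\log\frac1{|A|\pi_j}.$$

**Proof** For a bounded vector $r$ let
$$\Phi_\eta(r)=\sup_u\big(u\cdot r-\eta^{-1}d(u,\pi)\big),$$
where $u$ ranges over the members of $B_s$ with $d(u,\pi)<\infty$. Since $d\ge0$, we have $\Phi_\eta(0)\le0$, and $\Phi_\eta(r)$ is nondecreasing in $\eta$.

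Fix a trial and abbreviate $\eta=\eta_t$, $r=L^{t-1}$, $p=p^t$ and $c=c_t$. We can write $p_j=c\pi_j\exp(\eta r_j-\gamma_j)$, where $\gamma_j\ge0$, and $\gamma_j>0$ only if $p_j=1/s$. Hence $u\cdot\gamma\le p\cdot\gamma$ for all $u\in B_s$, and
$$\eta\,u\cdot r-d(u,\pi)=u\cdot\gamma-\log c-d(u,p)\le p\cdot\gamma-\log c-d(u,p).$$
Equality holds at $u=p$. So $\eta\Phi_\eta(r)=p\cdot\gamma-\log c$, and
$$u\cdot(r+\ell^t)-\eta^{-1}d(u,\pi)\le\Phi_\eta(r)+u\cdot\ell^t-\eta^{-1}d(u,p).$$
By Jensen's inequality the last two terms sum to at most $\eta^{-1}\log\sum_jp_je^{\eta\ell^t_j}$. This is at most $\psi_\eta(p\cdot\ell^t)$, because $e^{\eta z}\le1+(e^\eta-1)z$ on $[0,1]$. Therefore
$$\Phi_{\eta_t}(L^t)\le\Phi_{\eta_t}(L^{t-1})+\psi_{\eta_t}(p^t\cdot\ell^t).$$
The rates do not increase, so summing over trials gives $\Phi_{\eta_T}(L^T)\le\sum_t\psi_{\eta_t}(p^t\cdot\ell^t)$. Now take $u$ uniform on $A$ in the definition of $\Phi_{\eta_T}(L^T)$. ■

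The lemma bounds the loss of the worst $s$ seeds in terms of the weighted losses $p^t\cdot\ell^t$. We want the weighted loss to equal the loss of the base algorithm, whichever instance arrives. For this we need $\sum_jp^t_jP^t_j=M^t$.

## 4. Mixture Decompositions with Prescribed Coefficients

Sums and convex combinations of projections are a classical subject (Fillmore, 1969; Choi and Wu, 1990). For $k=1$ the possible coefficients are characterized by majorization (Nielsen, 2000). Bownik et al. (2011) use exchanges between two projections to alter their ranks, much as we alter their coefficients. We do not claim Lemmas 2–4 as contributions. We prove them in the constructive form that the algorithm needs.

Let $\mathcal F_s$ be the set of convex combinations of $s$ members of $\mathcal P$, with zero coefficients allowed.

**Lemma 2** *Let $P,Q\in\mathcal P$, and let $a,b,a',b'\ge0$ satisfy $a'+b'=a+b$ and $|a'-b'|\le|a-b|$. Then $aP+bQ=a'P'+b'Q'$ for some $P',Q'\in\mathcal P$.*

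**Proof** By the singular value decomposition, the ranges of $P$ and $Q$ have orthonormal bases $u_1,\dots,u_k$ and $v_1,\dots,v_k$ with $u_i\cdot v_j=0$ for $i\ne j$. The spaces $\operatorname{span}(u_i,v_i)$ are mutually orthogonal, so we can treat them one at a time. If such a space is a line, keep $u_i$ and $v_i$.

Otherwise it is a plane. On this plane $au_iu_i^\top+bv_iv_i^\top$ has trace $a+b$ and determinant $ab\sin^2\theta$, where $\theta$ is the angle between the two vectors. Since $a'b'\ge ab$, there is an angle $\theta'$ with $a'b'\sin^2\theta'=ab\sin^2\theta$. Two unit vectors at angle $\theta'$, weighted by $a'$ and $b'$, give a matrix with the same eigenvalues. Rotating this pair within the plane makes the two matrices equal. ■

**Lemma 3** *If $S\in\mathcal F_s$ and $p\in B_s$, then $S=\sum_{j\in J}p_jP_j$ for some $P_j\in\mathcal P$.*

**Proof** If $J$ is infinite, merge all but finitely many seeds into one component of weight at most $1/s$ and give them a common projection. So assume $|J|=m$ is finite.

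Let $q$ be the coefficient vector of a decomposition of $S$ into $s$ projections, padded with zeros to length $m$. For $i\le s$, the $i$ largest components of $q$ sum to at least $i/s$, and those of $p$ sum to at most $i/s$. Thus $q$ majorizes $p$. After sorting, $q$ can therefore be turned into $p$ in at most $m-1$ steps, each of which moves two components closer together and preserves their sum (Marshall and Olkin, 1979, Chapter 2, Lemma B.1). Apply Lemma 2 at each step. ■

The decomposition of Warmuth and Kuzmin (2008) shows that $\mathcal F_n=\mathcal F$, which would already give at most $n-1$ bad seeds. The exact count needs a shorter decomposition.

**Lemma 4** *Every $M\in\mathcal F$ is a convex combination of at most $D+1$ members of $\mathcal P$.*

**Proof** We use induction on $n$, allowing the trivial cases $k=0$ and $k=n$. Replacing $M$ by $I-M$ if necessary, assume $1\le k\le n-k$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$, with orthonormal eigenvectors $e_1,\dots,e_n$. From $k\ge k\lambda_k+(n-k)\lambda_n$ we get
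$$\lambda_k+\lambda_n\le1.\tag{3}$$
In both cases below we choose $p<1$ and $P\in\mathcal P$ and decompose the remainder $M'=(M-pP)/(1-p)$.

*Case $k<n-k$.* Let $p=\lambda_n$, and let $P$ project onto the span of $e_1,\dots,e_{k-1},e_n$. By (3), $M'\in\mathcal F$, and $M'e_n=0$. Induction on the orthogonal complement of $e_n$ decomposes $M'$ into $D$ projections.

*Case $k=n-k$.* For $k=1$ use the eigendecomposition. Let $k\ge2$ and put $p=\min\{\lambda_k,1-\lambda_{k+1}\}$. If $p=1$, then $M$ is itself a projection, so assume $p<1$. Inequality (3) for $I-M$ reads $\lambda_1+\lambda_{k+1}\ge1$. Together with (3) it gives
$$\lambda_n\le p\le\lambda_k,\qquad 1-\lambda_1\le p\le1-\lambda_{k+1}.$$

If a symmetric $2\times2$ matrix $C$ has eigenvalues $\alpha\ge p\ge\beta\ge0$, then $C-puu^\top$ is singular for some unit vector $u$. Indeed, at the two eigenvectors the determinant equals $(\alpha-p)\beta\ge0$ and $\alpha(\beta-p)\le0$. We use this fact twice.

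- On $\operatorname{span}(e_k,e_n)$, choose $u$ so that $M-puu^\top$ has eigenvalues $0$ and $\lambda_k+\lambda_n-p\in[0,1-p]$.
- On $\operatorname{span}(e_1,e_{k+1})$, choose $w$ so that $I-M-pww^\top$ has eigenvalues $0$ and $2-\lambda_1-\lambda_{k+1}-p\in[0,1-p]$. Let $v$ be a unit vector in this plane orthogonal to $w$. On the plane, $M-pvv^\top=(1-p)I-(I-M-pww^\top)$.

Let $P$ project onto the span of $v,e_2,\dots,e_{k-1},u$. The eigenvalues of $M-pP$ outside the two planes lie in $[0,1-p]$ by the choice of $p$. So $M'\in\mathcal F$, and it has both an eigenvalue $0$ and an eigenvalue $1$. On the orthogonal complement of the two corresponding eigenvectors, the dimension is $2k-2$ and the trace is $k-1$. Induction decomposes $M'$ into $k=D$ projections. ■

### 4.1 Mixtures of Fewer Projections

For $s\le D$ we must approximate the matrix of the base algorithm. The worst increase in loss per trial is
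$$\rho_s=\max_{M\in\mathcal F}\ \min_{S\in\mathcal F_s}\ \lambda_{\max}(M-S).$$
Both extrema are attained by compactness, and $\rho_s\ge0$ because $\operatorname{tr}(M-S)=0$.

**Lemma 5** *The numbers $\rho_s$ have the following properties.*

*(a) $\rho_s=0$ for $s>D$.*

*(b) $\rho_s\le\frac k{sk+1}$ for all $s$, with equality when $sk<n$.*

*(c) $\rho_s\ge1/n^2$ for $s\le D$, and $\rho_s\ge\frac1{6s}$ for $2s\le D+1$.*

**Proof** Part (a) is Lemma 4. Below, $\Pi_F$ is the projection onto a subspace $F$, and in the lower bounds $S=\sum_{j=1}^sq_jP_j$ is an arbitrary member of $\mathcal F_s$.

For (b), let $M$ have eigenvalues $\lambda_i$. Put $\theta=\frac{sk}{sk+1}$ and $a_i=\lceil s\lambda_i-\theta\rceil\in\{0,\dots,s\}$. If $a_i\ge1$, then $s\lambda_i>a_i-1+\theta\ge\theta a_i$. Summing shows $\sum_ia_i<sk+1$. Increase some of the $a_i$, keeping them at most $s$, until their sum is $sk$.

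List the eigenvectors with the $i$th repeated $a_i$ times in a row, and deal the list cyclically into $s$ piles. Each pile holds $k$ distinct eigenvectors and so defines a member of $\mathcal P$. The average of these projections has the same eigenvectors as $M$, with eigenvalues $a_i/s\ge\lambda_i-\frac k{sk+1}$. This proves the upper bound. If $sk<n$, take $M=\frac k{sk+1}\Pi_F$ with $\dim F=sk+1$. Since $S$ has rank at most $sk$, it annihilates a unit vector in $F$, which proves equality.

For (c) we use two choices of $M$. First take $M=\frac k{k+1}\Pi_F$ with $\dim F=k+1$. Some $q_j$ is at least $1/s$, and $P_j$ annihilates a unit vector $x\in F$. Then $x^\top Sx\le1-1/s$, so
$$\rho_s\ge\frac1s-\frac1{k+1}.\tag{4}$$

Next let $s<b\le n-k+1$. Take $M=\Pi_E+\frac1b\Pi_F$, where $E$ and $F$ are orthogonal and have dimensions $k-1$ and $b$. The range of each $P_j$ contains a unit vector $v_j\perp E$. Choose $G\subseteq F$ of dimension $b-s$ orthogonal to all the $v_j$. Then $\operatorname{tr}(P_j\Pi_{E\oplus G})\le k-1$ for every $j$, while $\operatorname{tr}(M\Pi_{E\oplus G})=k-1+\frac{b-s}b$. Dividing by the dimension of $E\oplus G$ gives
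$$\rho_s\ge\frac{b-s}{b\,(k-1+b-s)}.\tag{5}$$

The bound $1/n^2$ follows from (4) if $s\le k$, and from (5) with $b=s+1$ if $s\le n-k$. Now let $2s\le D+1$. If $2s\le k+1$, then (4) gives $\rho_s\ge\frac1{2s}$. Otherwise $k+1<2s\le n-k+1$, and (5) with $b=2s$ gives $\rho_s\ge\frac1{2(k-1+s)}\ge\frac1{6s}$. ■

## 5. Online PCA with Few Bad Seeds

Algorithm 1 combines the capped weights with the decomposition. Ties are broken by fixed rules. Nothing in the loop except the choice of output depends on the drawn seed, so each seed defines a deterministic online algorithm.

---
**Algorithm 1** Seed Balancing Algorithm

**input:** a base algorithm, a seed set $J$ with prior $\pi$, an integer $s\le|J|$, rates $\eta_t$

Draw a seed $j^*$ from $\pi$, and set $L^0_j=0$ for all $j$

**for** $t=1$ to $T$ **do**

1. Get $M^t$ from the base algorithm
2. Find $S^t\in\mathcal F_s$ with $M^t-S^t\preceq\rho_sI$ (for $s>D$, take $S^t=M^t$ by Lemma 4)
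3. Compute the weights $p^t$ by (1)
4. Decompose $S^t=\sum_jp^t_jP^t_j$ by Lemma 3
5. Predict with $P^t_{j^*}$ and receive $x^t$
6. Update the base algorithm, and set $L^t_j=L^{t-1}_j+\ell(P^t_j,x^t)$ for all $j$

**end for**

---

**Theorem 6** *Run Algorithm 1 with $m\ge s$ seeds, the uniform prior and a constant rate $\eta>0$. Let $\Lambda=\bar L+\rho_sT$. On every sequence of instances, all but at most $s-1$ seeds satisfy*
$$L^T_j\le\min\Big\{\Lambda+\frac{\eta T}8,\ \frac{e^\eta-1}\eta\Lambda\Big\}+\frac1\eta\log\frac ms.$$
*In particular, for $s=D+1$ there are at most $D$ exceptions and $\Lambda=\bar L$.*

**Proof** The loss is affine, so steps 2 and 4 give
$$p^t\cdot\ell^t=\ell(S^t,x^t)\le\ell(M^t,x^t)+\rho_s.$$
Apply Lemma 1 and (2) to the set $A$ of the $s$ seeds with the largest losses. Their average loss is at most the stated bound, and hence so is the $s$th largest loss. ■

With gradient descent as the base algorithm and $\eta=\sqrt{8\log(m/s)/T}$, we obtain
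$$R_{(s)}\le\rho_sT+\sqrt{kT}+\sqrt{\tfrac T2\log\tfrac ms}.\tag{6}$$
When $m=s$ the weights are uniform for every $\eta$, and (6) follows by letting $\eta\to0$. If $m=s>D$, the average loss of the seeds equals the loss of the base algorithm in every trial. So $D+1$ seeds reproduce the expected loss of any base algorithm exactly.

Bounds in terms of the loss of batch PCA also carry over. Let $L^*\le L$, $m>s=D+1$ and $\kappa=\log(m/s)$. Use the algorithm of Warmuth and Kuzmin as the base, so that $\bar L\le2(L+k)$. For $0<\eta<3$ we have $\frac{e^\eta-1}\eta\le1+\frac\eta{2(1-\eta/3)}$. The choice $1/\eta=\frac13+\sqrt{(L+k)/\kappa}$ then gives
$$R_{(D+1)}\le\sqrt{2kL}+k+2\sqrt{(L+k)\kappa}+\kappa/3.$$

For $s>D$ the extra work per trial is $O(n^3+mnk^2+m^2)$, counting matrix factorizations at their usual cubic cost. The same holds for $s\le D$ if step 2 uses the rounding of Lemma 5(b), in which case $\frac k{sk+1}$ replaces $\rho_s$. We assume exact arithmetic. An error of $\varepsilon$ in operator norm in the identity of step 4 adds at most $\varepsilon T$ to $\Lambda$.

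### 5.1 An Infinite List of Algorithms

Neither the horizon nor the number of seeds has to be fixed in advance.

**Theorem 7** *There is a list of deterministic online PCA algorithms, indexed by $j=1,2,\dots$, such that for every $T$ and every sequence of $T$ instances, all but at most $D$ of them satisfy*
$$R_j\le\big(2\sqrt k+\tfrac12+\log j\big)\sqrt T.$$

**Proof** Run Algorithm 1 with $s=D+1$, $\pi_j=\frac1{j(j+1)}$ and $\eta_t=2/\sqrt t$, using gradient descent with decreasing step sizes as the base. Then $\sum_t\eta_t/8\le\sqrt T/2$. Since $s\ge2$, we also have $\log\frac1{s\pi_j}\le2\log j$. By Lemma 1 and (2), every set $A$ of $D+1$ seeds satisfies
$$\sum_{j\in A}\Big(L^T_j-\bar L-\big(\tfrac12+\log j\big)\sqrt T\Big)\le0.$$
So the summand is positive for at most $D$ seeds in the whole list. Finally, $\bar L-L^*\le2\sqrt{kT}$. ■

Which algorithms are exceptional depends on the sequence and on $T$.

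### 5.2 Centered Online PCA

For $s>D$, the comparison with $\bar L$ uses only two facts. The loss in each trial is an affine function from $\mathcal F$ to $[0,1]$, and this function is the same for all seeds.

The centered algorithm of Warmuth and Kuzmin (2008) computes its center deterministically, and under the assumption of their Theorem 8 the centered instances have norm at most one. If all seeds share this center, then Theorem 6 holds with $\bar L$ equal to the expected loss of their centered algorithm. The same reasoning covers symmetric instance matrices with eigenvalues in $[0,1]$.

## 6. Lower Bounds

For the lower bound the roles are reversed: the adversary runs the Hedge Algorithm (Freund and Schapire, 1997) over the seeds it wants to ruin.

**Theorem 8** *Fix $T$ and any $s$ deterministic online PCA algorithms. For each of the following statements there is a sequence of $T$ unit vectors on which it holds.*

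*(a) The expected regret under a given distribution on the algorithms is at least $\rho_sT$.*

*(b) All $s$ algorithms have regret at least $\rho_sT-\sqrt{\frac T2\log s}$.*

*(c) More than $s/2$ of them have regret at least $\rho_sT-\sqrt T$.*

**Proof** Let $M$ attain the maximum in the definition of $\rho_s$. We construct the sequence by simulating the algorithms. Given a probability vector $q^t$ determined by the earlier trials, let $x^t$ be a top unit eigenvector of $M-\sum_jq^t_jP^t_j$. Then $q^t\cdot\ell^t\ge\ell(M,x^t)+\rho_s$, and so
$$\sum_tq^t\cdot\ell^t\ge L^*+\rho_sT.\tag{7}$$
A constant $q^t$ proves (a), and also the case $s=1$ of (b) and (c).

For $s\ge2$ take $q^t_j$ proportional to $\exp(-\eta L^{t-1}_j)$. Apply Lemma 1 with cap one and the uniform prior to the losses $1-\ell^t_j$. For every nonempty set $A$ of algorithms it gives
$$\frac1{|A|}\sum_{j\in A}L^T_j\ge\sum_tq^t\cdot\ell^t-\frac{\eta T}8-\frac1\eta\log\frac s{|A|}.$$
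Combined with (7), singletons $A$ and $\eta=\sqrt{8\log(s)/T}$ give (b).

For (c), use $\eta=\sqrt{8\log(2)/T}$ and let $A$ consist of the $\lceil s/2\rceil$ algorithms of smallest loss. The largest regret in $A$ is at least $\rho_sT-\sqrt T$. Hence at least $s-\lceil s/2\rceil+1>s/2$ algorithms have this much regret. ■

By Lemma 5(c), any $D$ algorithms can be forced to have regret at least $T/n^2-\sqrt{(T/2)\log n}$ simultaneously. The number of exceptions in Theorems 6 and 7 is therefore optimal. Part (a) shows that $D+1$ seeds are necessary for sublinear expected regret, even if they are not equally likely. More generally, (6) and part (b) identify the growth rate of every order statistic of the regrets.

**Corollary 9** *For all $1\le s\le m$ and all $T$,*
$$-\sqrt{\tfrac T2\log s}\;\le\;\inf_{\text{families of size }m}\ \sup_{x^1,\dots,x^T}R_{(s)}\;-\;\rho_sT\;\le\;\sqrt{kT}+\sqrt{\tfrac T2\log\tfrac ms}.$$

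For example, when $k=1$ the $s$th largest regret grows at rate exactly $\frac1{s+1}$ for $s<n$. At $s=n$ the rate drops to zero.

### 6.1 The Number of Random Bits

Let $m(T,r,\delta)$ be the smallest size of a family such that, on every sequence of length $T$, a uniformly drawn seed has regret at most $r$ with probability at least $1-\delta$. Put
$$r_0=\sqrt{kT}+\sqrt{\tfrac T2\log\tfrac1\delta}.$$
This is the bound that Hoeffding's inequality gives for gradient descent with independent sampling in every trial.

**Theorem 10** *(a) Fix $n$, $k$ and $\delta\in(0,1)$, and let $r=r(T)$ satisfy $r\ge r_0$ and $r=o(T)$. Then for all sufficiently large $T$,*
$$m(T,r,\delta)=\lceil D/\delta\rceil.$$
*(b) For all $n$, $k$, $T$, all $0<\delta\le\frac12$ and all $r$ with $2r_0\le r\le T/12$,*
$$m(T,r,\delta)=\Theta\Big(\frac{\min\{n,\,T/r\}}\delta\Big),$$
*with absolute constants.*

**Proof** For any $m$, use (6) with $s=\lfloor\delta m\rfloor+1$. Then $s\le m$, $s-1\le\delta m$ and $m/s\le1/\delta$. So the regret is at most $\rho_sT+r_0$ with probability at least $1-\delta$. If $m\ge D/\delta$, then $\rho_s=0$. If $m\ge2T/(r\delta)$, then $\rho_sT\le T/s\le r/2$. This proves both upper bounds.

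For the lower bound in (a), let $m<D/\delta$. By Theorem 8(b), for large $T$ some sequence gives $\min\{m,D\}>\delta m$ seeds regret above $r$.

For the lower bound in (b), consider a family of size $m$ that meets the requirement. Let
$$s_0=\Big\lfloor\min\Big\{\frac{D+1}2,\frac T{12r}\Big\}\Big\rfloor\ge1,\qquad s=\min\{s_0,m\}.$$
By Theorem 8(c) and Lemma 5(c), some sequence gives more than $s/2$ seeds regret at least $\frac T{6s}-\sqrt T\ge2r-\sqrt T>r$. Hence $s/2<\delta m$. Since $\delta\le\frac12$, this rules out $s=m$, so $m>s_0/(2\delta)$. Finally, $D\ge n/2$. ■

The upper bounds hold for every larger $m$, in particular for powers of two. In the range of part (b), the optimal number of random bits is therefore $\log_2(\min\{n,T/r\}/\delta)$ up to an additive constant.

### 6.2 Subsets of Experts

In the expert version, the algorithm must choose a subspace spanned by $k$ standard basis vectors. We may take the instances to be standard basis vectors as well, so that the best subspace is also a best subset.

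There are now only finitely many possible predictions. The adversary can exploit this by answering a repeated configuration of the seeds with a repeated instance. This turns fluctuations of order $\sqrt T$ into fluctuations of order $T$.

**Theorem 11** *Consider any $m$ deterministic algorithms that choose subsets of $k$ out of $n$ experts.*

*(a) For every $T$, there is a sequence on which their average regret is at least $\frac T{2m}$.*

*(b) There is a number $N$, depending only on $k$ and $m$, such that for every $T\ge N^2$ some sequence gives at least $m/2$ of the algorithms regret at least $\frac T{2N}$.*

**Proof** For (a), let $M\in\mathcal F$ be diagonal with $k-1$ ones, one entry $1-\frac1{2m}$, one entry $\frac1{2m}$, and zeros elsewhere. The average $S^t$ of the $m$ predictions is diagonal, with entries that are multiples of $1/m$. The diagonal entries of $M-S^t$ are thus multiples of $\frac1{2m}$. They sum to zero and are not all zero, so one of them is at least $\frac1{2m}$. Use the corresponding basis vector as the instance and sum over trials as in (7).

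For (b) we use only the first $k+1$ coordinates, so that $L^*\le\frac T{k+1}$. In each trial, let $a_j$ be the first of these coordinates that algorithm $j$ omits. Call $(a_1,\dots,a_m)$ the *type* of the trial. There are at most $K=(k+1)^m$ types. By the central limit theorem we can choose $N$ so that a binomial variable $Z$ with parameters $N$ and $\frac1{k+1}$ satisfies
$$\Pr\Big[Z\ge\frac N{k+1}+K+2\Big]>\frac12-\frac1{2m}.\tag{8}$$

Let $h=\lfloor T/N\rfloor\ge N$. Group the trials of each type, in order of occurrence, into blocks of $h$ trials. Blocks of different types may be interleaved. When a block opens, draw one of the $k+1$ basis vectors uniformly and independently, and use it in all trials of that block. At least $N$ blocks are opened, and at most $K$ are incomplete at the end.

Number the blocks in order of opening. The type of a block is determined by the draws for the earlier blocks. Given those draws, its own draw equals its coordinate $a_j$ with probability $\frac1{k+1}$. So for each $j$, the number $Z_j$ of such hits among the first $N$ blocks is distributed like $Z$.

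Every completed block with a hit costs algorithm $j$ a loss of $h$. Thus
$$L^T_j\ge h(Z_j-K),\qquad L^*\le\frac{(h+1)N}{k+1}\le h\Big(\frac N{k+1}+1\Big).$$
Whenever $Z_j$ satisfies the event in (8), we get $R_j\ge h\ge\frac T{2N}$. The expected number of such $j$ exceeds $(m-1)/2$, so some outcome of the draws has at least $m/2$ of them. ■

For experts, then, no fixed number of random bits gives sublinear regret, either in expectation or with probability above one half. Diagonal data is a special case of PCA, so Theorem 6 applies to the very sequences used here. The off-diagonal entries of the mean matrix do not affect the expected loss on such data. With a fixed number of random bits, however, subspaces that are not aligned with the axes make the difference between linear regret and regret of order $\sqrt T$.

## 7. Conclusions

A data sequence can ruin any $\max\{k,n-k\}$ seeds of an online PCA algorithm, and the algorithm can ensure that it ruins no more. The number of random bits needed is therefore logarithmic in the dimension and bounded independently of the number of trials. The reason is that the coefficients of a mixture of subspaces can be prescribed subject to a cap, while those of a mixture of subsets cannot.

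Three questions remain open. First, Algorithm 1 simulates all $m$ seeds, and we do not know whether a seed can compute its own prediction in time polynomial in $n$ and $\log m$. Second, we have not determined $\rho_s$ exactly for $n/k\le s\le D$. Third, the number $N$ in our proof of Theorem 11(b) is exponential in $m$. It would be interesting to know whether a polynomial suffices. If it does, then experts need on the order of $\log T$ bits for regret of order $\sqrt T$ with probability above one half, as they do in expectation.
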